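# A Short Convergence Proof for Variance-reduced Anchored Constraint Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gharehmohammadlou and Boob introduced the VaRAn-ConEx method for convex problems whose objective and constraints are averages of $m$ and $n$ components. We give a short, self-contained proof of its gradient complexity bounds. One inequality for a single iteration, followed by one induction over epochs, bounds both the Lagrange multipliers and the gap. It covers constant steps, non-constant steps and strongly convex objectives, for $n=1$ and for general $n$. For general $n$, the original analysis assumes a root-mean-square bound on consecutive iterates. We prove the result under that assumption. We also show that, without it, the same complexities hold with at most $4/3$ independent runs on average.

## 1 Introduction.

We study the problem
$$
\min_{x\in X}\ f(x):=\tfrac1m\textstyle\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad g(x):=\tfrac1n\sum_{j=1}^n g_j(x)\le0, \tag{1.1}
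$$
where $X\subset\mathbb R^d$ is compact and convex, and $f$ and the $N$ coordinates of $g$ are smooth and convex. The problem is *semi-finite-sum* if $n=1$ and *fully-finite-sum* in general. Cost is measured in evaluations of single components and their gradients.

Johnson and Zhang [5] reduced the variance of a sampled gradient by correcting it at a reference point that is refreshed once per epoch. For saddle-point problems on bounded domains, Yazdandoost Hamedani and Jalilzadeh [10] also used this point to anchor the proximal step. With $n$ components they obtained the complexities $O(\sqrt n/\epsilon)$ and $O(n/\epsilon^{1/2}+1/\epsilon^{3/2})$. Alacaoglu and Malitsky [1] analyzed anchored methods for monotone variational inequalities by a potential function. These results need a global Lipschitz constant, which the Lagrangian gradient of (1.1) generally lacks because the multipliers are unbounded.

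Boob, Deng and Lan [2] handled unbounded multipliers by extrapolating linearized constraints. Lu and Xiao [7, 8] developed variance-reduced methods for $n=1$ with deterministic feasibility guarantees. Gharehmohammadlou and Boob [4] combined anchoring with constraint extrapolation in VaRAn-ConEx. Their main result is the set of bounds in Table 1.

**Table 1.** Gradient complexity of VaRAn-ConEx, with $q=\max\{m,n\}$. As in [4], the middle column omits the cost of the first epoch.

| | Strongly convex | Convex, constant steps | Convex, non-constant steps |
|---|---|---|---|
| Semi-finite | $O(m/\epsilon^{1/3}+1/\epsilon^{2/3})$ | $O(\sqrt m/\epsilon)$ | $O(m/\epsilon^{1/2}+1/\epsilon^{3/2})$ |
| Fully-finite | $O(q/\epsilon^{1/3}+1/\epsilon^{2/3})$ | $O(\sqrt q/\epsilon)$ | $O(q/\epsilon^{1/2}+1/\epsilon^{3/2})$ |

The proof in [4], the only one we know, treats four cases in turn. It uses three auxiliary sequences, several sequences of free parameters in Young's inequality, four Grönwall arguments, and two additional step-size policies whose only purpose is to bound the multipliers.

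We prove all six bounds together, using three observations.

1. The gap is measured against a fixed saddle point. Mean-zero errors therefore vanish in expectation, and no auxiliary sequence is needed.
2. An anchored projection leaves one residual that controls all three distances between the old point, the new point and the anchor. A single step-size condition then absorbs every error term but one.
3. The remaining term involves the multiplier only through the average of the *previous* epoch, which the potential has already bounded. An induction closes the argument.

The ingredients have precedents. The linearization in (2.6) is that of [2, 4]. A potential containing both the iterate and the anchor appears in [1]. Our cross term and averaging weights follow Chambolle and Pock [3] and Yazdandoost Hamedani and Aybat [9]; the latter also bound deterministic multipliers by induction. Our stopping argument is standard and is used similarly by Li et al. [6]. No result from these papers is assumed below.

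For the two fully-finite convex theorems we keep the step-size formulas of [4] and obtain bounds no larger than those displayed there. For the other four entries we keep the algorithms and complexities but change the constants in the policies. Remark 11 gives the details.

**Outline.** Section 1.1 fixes notation and Section 2.1 recalls the method. Section 2.2 proves the two main lemmas and applies them to convex objectives. Section 3 applies them to strongly convex objectives, and Section 4 concludes.

### 1.1 Notation and preliminaries.

We use the Euclidean norm and its operator norm. The projection onto a set $C$ is $\Pi_C$, the diameter of $X$ is $D_x$, and $\nabla g_j(x)\in\mathbb R^{d\times N}$. For all $i,j$ and $x,y\in X$ we assume
$$
\|\nabla f_i(x)-\nabla f_i(y)\|\le L_f\|x-y\|,\qquad \|\nabla g_j(x)-\nabla g_j(y)\|\le L_g\|x-y\|,\qquad \|\nabla g_j(x)\|\le M_g .
$$
The average $f$ is $\mu$-strongly convex, where $\mu=0$ is allowed. For a random vector $Z$ we write $|Z|=(E\|Z\|^2)^{1/2}$. Constants in $O(\cdot)$ never depend on $m$, $n$, $q$, $\epsilon$ or the number of epochs.

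## 2 Variance-reduced anchored constraint extrapolation method.

Let $\Gamma(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$. The following assumption is in force throughout.

**Assumption 1.** $\Gamma$ has a saddle point $(x^*,\lambda^*)$ on $X\times\mathbb R^N_+$.

**Definition 2.** The gap of $z=(x,\lambda)\in X\times\mathbb R^N_+$ is $Q(z)=\Gamma(x,\lambda^*)-\Gamma(x^*,\lambda)$. A random point $z$ is an *$\epsilon$-gap solution* if $E\,Q(z)\le\epsilon$.

The function $Q$ is convex and nonnegative. The gradient of $\Gamma(\cdot,\lambda^*)$ is Lipschitz with constant $L:=L_f+L_g\|\lambda^*\|$.

### 2.1 The method.

We number iterations consecutively. Epoch $k$ consists of the $T_k\ge2$ iterations in $I_k=\{S_{k-1}+1,\dots,S_k\}$, where $S_0=0$. We set $\gamma_k=1/T_k$. The parameters are step sizes $\tau_t,\sigma_t>0$ and weights $\alpha_t>0$. Put
$$
\theta_t=\frac{\alpha_{t-1}}{\alpha_t},\qquad A_t=\frac{\alpha_t}{2\tau_t},\qquad B_k=\frac{\alpha_t}{2\sigma_t}\quad(t\in I_k),\qquad \delta_t=x_t-x_{t-1}.
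$$
In all our policies, $\alpha_t/\sigma_t$ depends only on the epoch.

**Algorithm 1 (VaRAn-ConEx [4]).** Start from $x_{-1}=x_0=\tilde x^0\in X$ and $\lambda_0=\tilde\lambda^0=0$. In epoch $k=1,\dots,K$, write $(\tilde x,\tilde\lambda)=(\tilde x^{k-1},\tilde\lambda^{k-1})$ and compute $g(\tilde x)$ and $\nabla_x\Gamma(\tilde x,\tilde\lambda)$. For each $t\in I_k$, draw fresh independent uniform indices $j,p\in\{1,\dots,n\}$ and $i\in\{1,\dots,m\}$, and set
$$
\begin{aligned}
h_t&=g_j(x_{t-1})-g_j(\tilde x)+g(\tilde x)+\theta_t\nabla g_j(x_{t-2})^\top\delta_{t-1},\\
\lambda_t&=\Pi_{\mathbb R^N_+}\big((1-\gamma_k)\lambda_{t-1}+\gamma_k\tilde\lambda+\sigma_th_t\big),\\
\beta_t&=\nabla f_i(x_{t-1})-\nabla f_i(\tilde x)+\nabla g_p(x_{t-1})\lambda_t-\nabla g_p(\tilde x)\tilde\lambda+\nabla_x\Gamma(\tilde x,\tilde\lambda),\\
x_t&=\Pi_X\big((1-\gamma_k)x_{t-1}+\gamma_k\tilde x-\tau_t\beta_t\big).
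\end{aligned}
$$
The next anchors are $\tilde x^k=\sum_{t\in I_k}A_tx_t/\sum_{t\in I_k}A_t$ and $\tilde\lambda^k=\gamma_k\sum_{t\in I_k}\lambda_t$. The output $\bar z^K$ is the average of $z_t=(x_t,\lambda_t)$ over $1\le t\le S_K$, with weights $\alpha_t$.

This is Algorithm 2 of [4]. It is their Algorithm 1 when $\alpha_t\equiv1$ and the step sizes are constant within epochs. Epoch $k$ uses $O(m+T_k)$ objective components and $O(n+T_k)$ constraint components. Uniform mini-batches may replace single indices without changing the proofs.

Both updates are covered by one elementary fact.

**Proposition 3.** *Let $C$ be closed and convex, $s>0$, $T\ge2$ and $\gamma=1/T$. Let $y^+=\Pi_C((1-\gamma)y+\gamma\tilde y-sh)$, where only $h$ is random. Define the residual $a\ge0$ by*
$$
a^2=|y^+-y|^2+\tfrac1{T-1}|y^+-\tilde y|^2 .
$$
*Then, for every $y^*\in C$,*
$$
2sE\langle h,y^+-y^*\rangle\le(1-\gamma)\|y-y^*\|^2+\gamma\|\tilde y-y^*\|^2-|y^+-y^*|^2-(1-\gamma)a^2. \tag{2.1}
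$$
*Moreover,*
$$
|y^+-y|\le a,\qquad |y^+-\tilde y|\le\sqrt T\,a,\qquad \|y-\tilde y\|\le\sqrt T\,a. \tag{2.2}
$$

*Proof.* Optimality of the projection gives
$$
s\langle h,y^+-y^*\rangle\le(1-\gamma)\langle y-y^+,y^+-y^*\rangle+\gamma\langle\tilde y-y^+,y^+-y^*\rangle .
$$
Expand both products on the right by $2\langle\xi,\eta\rangle=\|\xi+\eta\|^2-\|\xi\|^2-\|\eta\|^2$ and take expectations to get (2.1). By Cauchy–Schwarz, $|y^+-y|+|y^+-\tilde y|\le\sqrt T\,a$, which gives the last two bounds in (2.2). The first is immediate. ∎

### 2.2 Convergence analysis.

The convex theorems use only $\alpha_t=\theta_t=1$ and $\mu=0$. We carry the general values so that Section 3 can use the same lemmas. For the fully-finite-sum case, [4] assumes the following.

**Assumption 4 (RMS bound).** There is a constant $M$ such that $(E\|\delta_t\|^2)^{1/2}\le M\,E\|\delta_t\|^2$ for all $t\le S_K$.

We treat three settings at once. Each comes with numbers $H_k$ and an event $\Omega$, defined in terms of a constant $D_\lambda$ to be chosen later.

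| Setting | Hypothesis | $H$ | $H_k$ | $\Omega$ |
|---|---|---|---|---|
| (S) | $n=1$ | $0$ | $H$ | the sure event |
| (F) | Assumption 4 | $L_gD_xD_\lambda M$ | $H$ | the sure event |
| (U) | none | $L_gD_\lambda$ | $H\sqrt{T_k}$ | $\max_{k\le K}\lVert\tilde\lambda^k\rVert\le D_\lambda$ |

Settings (S) and (F) are those of [4]. Our step-size condition is, for $t\in I_k$,
$$
\frac{1-\gamma_k}{2\tau_t}\ \ge\ \frac L2+H_k+L_f\sqrt{T_k}+9\kappa_t,\qquad\text{where }\ \kappa_t:=\frac{M_g^2T_k\sigma_t}{2(1-\gamma_k)}. \tag{2.3}
$$

Write $u_t=\|x_t-x^*\|^2$ and $v_t=\|\lambda_t-\lambda^*\|^2$. Define $\tilde u_k,\tilde v_k$ in the same way from $\tilde x^k,\tilde\lambda^k$. Let
$$
w_t=\nabla g(x_{t-1})^\top\delta_t,\qquad P_t=(1-\gamma_k)A_t-\tfrac\mu2\alpha_t\quad(t\in I_k),\qquad R_k=(1-\gamma_k)B_k,
$$
$$
\Psi_k(t)=R_kv_t+\alpha_t\langle w_t,\lambda_t-\lambda^*\rangle+\frac{M_g^2T_k}{4R_k}\alpha_t^2\|\delta_t\|^2 .
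$$
Let $\Psi_k^0(t)$ be the sum of the first and last terms of $\Psi_k(t)$. Since $\|w_t\|\le M_g\|\delta_t\|$, the arithmetic–geometric mean inequality gives
$$
\Psi_k(t)\ge(1-T_k^{-1/2})\,\Psi_k^0(t)\ge0. \tag{2.4}
$$

Finally, $E_t$ and $|\cdot|_t$ denote $E$ and $|\cdot|$ conditioned on the first $t-1$ iterations. Under this conditioning, $a_t$ and $b_t$ are the residuals of Proposition 3 for the updates of $x_t$ and $\lambda_t$.

**Lemma 5.** *If (2.3) holds, then for $t\in I_k$,*
$$
E_t\big[\alpha_tQ(z_t)+A_tu_t+\Psi_k(t)+\gamma_kB_kv_t\big]\le P_tu_{t-1}+\Psi_k(t-1)+\gamma_k\big(A_t\tilde u_{k-1}+B_k\tilde v_{k-1}\big)+\alpha_tr_t, \tag{2.5}
$$
*where*
$$
r_t=\mathbf 1_{n>1}\,L_g\|\tilde\lambda^{k-1}\|\,\|x_{t-1}-\tilde x^{k-1}\|\,|\delta_t|_t-H_ka_t^2 .
$$

*Proof.* We drop the indices of parameters, residuals and anchors. Put $x=x_{t-1}$, $\bar\beta=\nabla_x\Gamma(x,\lambda_t)$ and $\ell=g(x)+w_t$. Smoothness of $\Gamma(\cdot,\lambda^*)$ and $\mu$-strong convexity of $\Gamma(\cdot,\lambda_t)$, both applied at $x$, give
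$$
\begin{aligned}
\Gamma(x_t,\lambda^*)&\le f(x)+\langle\nabla f(x),\delta_t\rangle+\langle\lambda^*,\ell\rangle+\tfrac L2\|\delta_t\|^2,\\
\Gamma(x^*,\lambda_t)&\ge f(x)+\langle\nabla f(x),\delta_t\rangle+\langle\lambda_t,\ell\rangle+\langle\bar\beta,x^*-x_t\rangle+\tfrac\mu2u_{t-1}.
\end{aligned}
$$
Subtract, and write $\ell=h_t+w_t-e$ with $e=h_t-g(x)$:
$$
\begin{aligned}
Q(z_t)\le{}&\langle\beta_t,x_t-x^*\rangle-\langle h_t,\lambda_t-\lambda^*\rangle-\langle w_t,\lambda_t-\lambda^*\rangle+\tfrac L2\|\delta_t\|^2-\tfrac\mu2u_{t-1}\\
&+\langle\bar\beta-\beta_t,x_t-x^*\rangle+\langle e,\lambda_t-\lambda^*\rangle .
\end{aligned}\tag{2.6}
$$
We have $E_te=\theta w_{t-1}$. Also $\beta_t$ has mean $\bar\beta$ given the past and $j$. Splitting off $x_{t-1}-x^*$ and $\lambda_{t-1}-\lambda^*$, we see that the second line of (2.6) has conditional mean at most
$$
|\beta_t-\bar\beta|_t\,|\delta_t|_t+|e|_t\,b+\theta\langle w_{t-1},\lambda_{t-1}-\lambda^*\rangle .
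$$

The vector $e$ is the centered version of $g_j(x)-g_j(\tilde x)$ plus the extrapolation term. The vector $\beta_t-\bar\beta$ is obtained by centering, over $(i,p)$, the sum
$$
[\nabla f_i(x)-\nabla f_i(\tilde x)]+\nabla g_p(x)(\lambda_t-\tilde\lambda)+[\nabla g_p(x)-\nabla g_p(\tilde x)]\tilde\lambda .
$$
Centering does not increase second moments, and it removes the last summand if $n=1$. Hence (2.2) gives
$$
|e|_t\le M_g\big(\sqrt T a+\theta\|\delta_{t-1}\|\big),\qquad
|\beta_t-\bar\beta|_t\le\sqrt T(L_fa+M_gb)+\mathbf 1_{n>1}L_g\|\tilde\lambda\|\|x-\tilde x\| .
$$
Applying (2.1) to the first two terms of (2.6), we obtain
$$
\begin{aligned}
E_tQ(z_t)\le{}&\frac{(1-\gamma)u_{t-1}+\gamma\tilde u-E_tu_t}{2\tau}+\frac{(1-\gamma)v_{t-1}+\gamma\tilde v-E_tv_t}{2\sigma}-\frac\mu2u_{t-1}\\
&+\theta\langle w_{t-1},\lambda_{t-1}-\lambda^*\rangle-E_t\langle w_t,\lambda_t-\lambda^*\rangle+r_t+\mathcal E,
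\end{aligned}
$$
where
$$
\mathcal E=\Big(\frac L2+H_k+L_f\sqrt T-\frac{1-\gamma}{2\tau}\Big)a^2+M_g\big(2\sqrt Ta+\theta\|\delta_{t-1}\|\big)b-\frac{1-\gamma}{2\sigma}b^2 .
$$
The maximum over $b$ of the last two terms is
$$
\tfrac\kappa T\big(2\sqrt Ta+\theta\|\delta_{t-1}\|\big)^2\le8\kappa a^2+\kappa\theta^2\|\delta_{t-1}\|^2,
$$
where we used $T\ge2$. By (2.3), $\mathcal E\le\kappa\theta^2\|\delta_{t-1}\|^2-\kappa E_t\|\delta_t\|^2$. Now multiply by $\alpha_t$ and use $\alpha_t\theta=\alpha_{t-1}$ and $\alpha_t\kappa=M_g^2T\alpha_t^2/(4R_k)$ to get (2.5). ∎

#### 2.2.1 Semi-finite-sum and fully-finite-sum cases.

Let $\bar A_k=\gamma_k\sum_{t\in I_k}A_t$. The potentials at the start and the end of epoch $k$ each consist of a primal part and a dual part:
$$
\begin{aligned}
\Phi_k^-&=\big[P_{S_{k-1}+1}u_{S_{k-1}}+\bar A_k\tilde u_{k-1}\big]+\big[\Psi_k(S_{k-1})+B_k\tilde v_{k-1}\big],\\
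\Phi_k^+&=\Big[A_{S_k}u_{S_k}+\sum_{S_{k-1}<t<S_k}(A_t-P_{t+1})u_t\Big]+\big[\Psi_k(S_k)+B_k\tilde v_k\big].
\end{aligned}
$$
Sum (2.5) over $I_k$ and use Jensen's inequality $\tilde v_k\le\gamma_k\sum_{t\in I_k}v_t$. If $E^k$ denotes expectation given the first $k-1$ epochs, the result is
$$
E^k\Big[\Phi_k^++\sum_{t\in I_k}\alpha_tQ(z_t)\Big]\le\Phi_k^-+\sum_{t\in I_k}\alpha_tE^kr_t. \tag{2.7}
$$
Since $\delta_0=0$, the initial potential is the constant $\Phi_1^-=(P_1+\bar A_1)u_0+(R_1+B_1)\|\lambda^*\|^2$.

**Lemma 6.** *Assume (2.3), that $P_1\ge0$, and that $P_{t+1}\le A_t$ within each epoch. Suppose that $\Phi_{k+1}^-\le\rho_k\Phi_k^+$ for deterministic numbers $\rho_k\ge1$. Put $\Lambda_k=\prod_{l<k}\rho_l$ and $\omega=\sup_k\Lambda_k/B_k$, and suppose that*
$$
D_\lambda\ge\|\lambda^*\|+2\sqrt{\omega\Phi_1^-}. \tag{2.8}
$$
*Then, in each of the three settings,*
$$
E\big[Q(\bar z^K)\mathbf 1_\Omega\big]\le\frac{\Lambda_K\Phi_1^-}{\sum_{t=1}^{S_K}\alpha_t}\le\frac{B_KD_\lambda^2}{4\sum_{t=1}^{S_K}\alpha_t}. \tag{2.9}
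$$
*In (S) and (F) we have $E\|\tilde\lambda^k\|^2\le D_\lambda^2$ for all $k\le K$. In (U) we have $\Pr(\Omega)\ge3/4$.*

*Proof.* Let $W_0=\Phi_1^-$ and $W_k=\big(\Phi_k^++\sum_{t=1}^{S_k}\alpha_tQ(z_t)\big)/\Lambda_k$. Using $Q\ge0$, (2.7) and (2.4), we get
$$
E^kW_k\le W_{k-1}+\Lambda_k^{-1}\sum_{t\in I_k}\alpha_tE^kr_t,\qquad\qquad \tilde v_k\le\omega W_k. \tag{2.10}
$$
The second inequality in (2.9) follows from (2.8). Since $Q$ is convex, the first follows once we show $E[W_K\mathbf 1_\Omega]\le W_0$.

*Settings (S) and (F).* We prove by induction that $EW_k\le W_0$ and $|\tilde\lambda^k|\le D_\lambda$. Both hold for $k=0$. Assume them for $k-1$, and let $t\in I_k$. In (S), $r_t=0$. In (F), Cauchy–Schwarz and Assumption 4 give
$$
Er_t\le L_gD_xD_\lambda\big((E\|\delta_t\|^2)^{1/2}-M\,E\|\delta_t\|^2\big)\le0 .
$$
So (2.10) yields $EW_k\le W_0$, and then $|\tilde\lambda^k|\le\|\lambda^*\|+\sqrt{\omega W_0}\le D_\lambda$.

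*Setting (U).* Let $\nu$ be the first $k$ with $\|\tilde\lambda^k\|>D_\lambda$, or $\infty$ if there is none. The event $\{\nu\ge k\}$ is determined before epoch $k$. On it, (2.2) gives $r_t\le(L_gD_\lambda\sqrt{T_k}-H_k)a_t^2=0$ for $t\in I_k$. Thus $EW_{\min\{K,\nu\}}\le W_0$. This nonnegative variable equals $W_K$ on $\Omega$, which proves the required bound. Off $\Omega$ it exceeds $4W_0$, by (2.8) and (2.10). Markov's inequality gives $\Pr(\Omega^c)\le1/4$. ∎

**Remark 7.** In (U), the event $\Omega$ can be checked during the run. Repeat the run independently until $\Omega$ occurs. This takes at most $4/3$ runs on average, and the accepted output has expected gap at most $4/3$ times the bound (2.9). Complexities in setting (U) refer to the expected cost of this procedure.

It remains to substitute the policies. For each one we check that $\omega\Phi_1^-=O(1+D_\lambda)$. Then (2.8) holds once $D_\lambda$ exceeds a threshold depending only on $L_f,L_g,M_g,D_x,\|\lambda^*\|,\mu$ and, in (F), on $M$. This is what "sufficiently large" means below. In complexity bounds, such a $D_\lambda$ is fixed and treated as a constant.

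For the convex policies we take $\alpha_t\equiv1$ and $\mu=0$, and put
$$
c=L_f^2+\tfrac12+M_g+2M_g^2,\qquad c_k'=\tfrac12(L+M_g)+L_f^2+2M_g^2+4H_k .
$$
In setting (F), these are the constants $c$ and $c'$ of [4]. Within an epoch, $A_t=\bar A_k$ and $0\le P_t\le\bar A_k$. By Jensen's inequality, the primal part of $\Phi_k^+$ satisfies
$$
\bar A_k\Big((1-\gamma_k)u_{S_k}+\gamma_k\sum_{t\in I_k}u_t\Big)\ \ge\ \bar A_k\big((1-\gamma_k)u_{S_k}+\tilde u_k\big). \tag{2.11}
$$

#### Constant step-size policy.

**Theorem 8.** *Let $q\ge2$ be an integer and let $D_\lambda$ be sufficiently large. Take $T_k=q$, so that $c_k'=c'$ is constant, and*
$$
\sigma=\frac1{2\sqrt q\,(2+M_g)},\qquad\tau=\frac1{2(2c'+c\sqrt q)} .
$$
*Then the conclusions of Lemma 6 hold, and*
$$
E\big[Q(\bar z^K)\mathbf 1_\Omega\big]\le\frac{2-1/q}{Kq}\Big[(2c'+c\sqrt q)\|x_0-x^*\|^2+\sqrt q\,(2+M_g)\|\lambda^*\|^2\Big]. \tag{2.12}
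$$
*With $q=\max\{m,n,2\}$, an $\epsilon$-gap solution costs $O(q+\sqrt q/\epsilon)$ component evaluations.*

*Proof.* Since $1-\gamma\ge\frac12$, the left side of (2.3) is at least
$$
\big[\tfrac L2+4H_k\big]+(1-\gamma)\big[(2+\sqrt q)L_f^2+\tfrac12\sqrt q\big]+\tfrac12\sqrt q\,M_g(1+2M_g).
$$
The middle term is at least $(1-\gamma)(2+4/\sqrt q)^{1/2}L_f\sqrt q$. The factor in front of $L_f\sqrt q$ is at least $\frac12\cdot2=1$ if $q\le4$, and at least $\frac34\sqrt2>1$ if $q\ge4$. The last term is at least $9M_g^2q\sigma\ge9\kappa_t$, because $(1+2M_g)(2+M_g)\ge9M_g$. So (2.3) holds.

By (2.11) we may take $\rho_k=1$. Then $\omega\Phi_1^-\le2\|\lambda^*\|^2+2D_x^2\sigma/\tau=O(1+D_\lambda)$, and the first bound in (2.9) is (2.12). Hence $K=O(1+1/(\epsilon\sqrt q))$ epochs suffice. They use $O((m+q)K)$ objective components and $O((n+q)K)$ constraint components. ∎

#### Non-constant step-size policy.

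**Lemma 9.** *Suppose that $T_k\ge k+1$ and that $B_k/k$, $R_k/k$ and $T_k/(kR_k)$ are nonincreasing. Let $\rho_k=1+k^{-1}+4k^{-3/2}$. Then the dual part of $\Phi_{k+1}^-$ is at most $\rho_k$ times that of $\Phi_k^+$. Moreover, $\Lambda_k\le C_0k$ for an absolute constant $C_0$.*

*Proof.* We have $B_{k+1}\le\rho_kB_k$. The middle term of $\Psi_k$ does not depend on $k$, so (2.4) gives
$$
\Psi_{k+1}-\Psi_k\le\frac{\Psi_k^0}k\le\frac{\Psi_k}{k(1-T_k^{-1/2})}\le(\rho_k-1)\Psi_k .
$$
The last step uses $1/(1-s)\le1+4s$ for $0\le s\le3/4$. Finally, $\rho_k\le\frac{k+1}k\exp(4k^{-3/2})$ and $\sum_k k^{-3/2}<\infty$. ∎

**Theorem 10.** *Let $D_\lambda$ be sufficiently large. For $t\in I_k$ take*
$$
T_k=(k+1)^2,\qquad\sigma_t=\frac k{2(1+M_g)(k+1)^2},\qquad\tau_t=\frac1{4\big(c_k'+(c+2L_f^2)k\big)} .
$$
*Then the conclusions of Lemma 6 hold, and*
$$
E\big[Q(\bar z^K)\mathbf 1_\Omega\big]\le\frac{6(1+M_g)D_\lambda^2}{2K^2+9K+13}. \tag{2.13}
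$$
*An $\epsilon$-gap solution costs $O(m/\epsilon^{1/2}+1/\epsilon^{3/2})$ objective components and $O(n/\epsilon^{1/2}+1/\epsilon^{3/2})$ constraint components.*

*Proof.* Since $1-\gamma_k\ge\frac34$, the left side of (2.3) is at least $c_k'+\frac34(1+6L_f^2)k+3M_g^2k$. These three terms dominate $\frac L2+H_k$, $L_f(k+1)$ and $9\kappa_t$, respectively.

Lemma 9 applies, because $B_k=(1+M_g)(k+1)^2/k$ and $R_k=(1+M_g)(k+2)$. The sequence $\bar A_k/k$ is nonincreasing. So, from epoch $k$ to epoch $k+1$, each coefficient on the right of (2.11) grows by a factor of at most
$$
\frac{1+1/k}{1-\gamma_k}\le1+\frac1k+\frac1{k^2}\le\rho_k .
$$
Thus $\Phi_{k+1}^-\le\rho_k\Phi_k^+$. Also $\omega\le C_0$ and $\Phi_1^-=O(1+D_\lambda)$.

Now (2.9) gives (2.13), since $B_K\le4(1+M_g)K$ and $S_K=K(2K^2+9K+13)/6$. The costs follow from $K=O(\epsilon^{-1/2})$ and $S_K=O(K^3)$. ∎

**Remark 11 (comparison with [4]).** In setting (F), Theorems 8 and 10 use the step-size formulas of the two fully-finite convex theorems of [4]. Bound (2.12) is their constant-step bound with two nonnegative auxiliary terms removed. Bound (2.13) is at most the $D_\lambda^2$ term alone of their non-constant bound.

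In [4], $D_\lambda$ is computed under a different policy and then used as a multiplier bound for these two. We choose it by (2.8) and prove that it bounds the run being analyzed. If some other $D_\lambda$ is known to satisfy $E\|\tilde\lambda^k\|^2\le D_\lambda^2$ along the run, the proof in setting (F) gives the first bound in (2.9) without (2.8).

We change the constants in the remaining policies for the following reasons. The semi-finite convex policies printed in [4] violate that paper's condition $2\eta L_f^2\le\gamma_x/(2\tau)$ when $L_f>1$ and $m$, or $k$, is large. Its strongly convex analysis assumes a condition which, as it notes, may fail in early epochs.

**Remark 12 (the role of setting (U)).** Assumption 4 is restrictive. In setting (F) of Theorem 8, condition (2.3) also holds with $2H$ in place of $H$. Keeping this slack in Lemma 6 gives $H\sum_{t\le S_K}E\|\delta_t\|^2\le\Phi_1^-$. Assumption 4 makes every nonzero term of the sum at least $M^{-2}$. So if $H>0$, a single $M$ can serve for all $K$ only when the primal iterates eventually stop moving. Setting (U) gives the fully-finite complexities with no such constant.

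## 3 Strongly convex objective function.

Now let $\mu>0$. Only the average $f$ has to be strongly convex. As in [4], the epoch lengths and the weights grow linearly. We shift the epoch lengths so that (2.3) holds from the first iteration.

**Theorem 13.** *Let $D_\lambda$ be sufficiently large, and put*
$$
k_0=8+\big\lceil(512(2L+H)/\mu)^{2/3}\big\rceil,\qquad\zeta=576M_g^2/\mu+\mu k_0^3 .
$$
*Take $T_k=k+k_0$ and $\alpha_t=t+k_0(k_0+1)/2$, and for $t\in I_k$ take*
$$
\tau_t=\frac{16}{\mu\alpha_t},\qquad\sigma_t=\frac{\alpha_t}{2\zeta T_k}.
$$
*Then the conclusions of Lemma 6 hold, and*
$$
E\big[Q(\bar z^K)\mathbf 1_\Omega\big]\le\frac{2\zeta(K+k_0)D_\lambda^2}{K^4}. \tag{3.1}
$$
*An $\epsilon$-gap solution costs $O(m/\epsilon^{1/3}+1/\epsilon^{2/3})$ objective components and $O(n/\epsilon^{1/3}+1/\epsilon^{2/3})$ constraint components.*

*Proof.* Fix $t\in I_k$ and write $T=T_k\ge9$ and $\alpha=\alpha_t$. Then $T(T-1)/2<\alpha\le T(T+1)/2$, so $T^2/4\le\alpha\le T^2$. The left side of (2.3) is at least $\mu\alpha/64$, while
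$$
9\kappa_t\le\frac{9M_g^2\alpha}{2\zeta}\le\frac{\mu\alpha}{128},\qquad
\frac L2+H_k+L_f\sqrt T\le(2L+H)\sqrt T\le\frac{\mu T^2}{512}\le\frac{\mu\alpha}{128}.
$$
So (2.3) holds.

Next, $A_t=\mu\alpha^2/32$. The range of $\alpha$ gives
$$
\frac{\bar A_{k+1}}{\bar A_k}\le\Big(\frac{(T+1)(T+2)}{T(T-1)}\Big)^2\le\Big(1+\frac5T\Big)^2\le1+\frac{13}T .
$$
Iteration $t+1$ lies in an epoch of length at most $T+1$. Therefore
$$
\begin{aligned}
\frac{32}\mu\Big(P_{t+1}+\frac{\bar A_{k+1}}{\bar A_k}\frac{A_t}T-A_t\Big)
&\le\Big(1-\frac1{T+1}\Big)(\alpha+1)^2-16(\alpha+1)+\Big(\frac1T+\frac{13}{T^2}-1\Big)\alpha^2\\
&\le\frac{14\alpha^2}{T^2}-14(\alpha+1)\le0 .
\end{aligned}
$$
In particular $P_{t+1}\le A_t$, and Jensen's inequality gives
$$
\bar A_{k+1}\tilde u_k\le\frac{\bar A_{k+1}}{\bar A_k}\sum_{t\in I_k}\frac{A_t}Tu_t\le\sum_{t\in I_k}(A_t-P_{t+1})u_t .
$$
Hence the primal part of $\Phi_{k+1}^-$ is at most that of $\Phi_k^+$, which is nonnegative. Lemma 9 handles the dual part, because $B_k=\zeta T_k$ and $R_k=\zeta(T_k-1)$. It also gives $\omega\le C_0/\zeta$.

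Since $\alpha_1\ge37$, we have $0\le P_1\le\bar A_1\le\mu T_1^4$. Thus
$$
\omega\Phi_1^-\le2C_0\big(\mu T_1^4D_x^2/\zeta+T_1\|\lambda^*\|^2\big)=O(k_0)=O(1+D_\lambda),
$$
and Lemma 6 applies. As $\sum_{t=1}^{S_K}\alpha_t\ge S_K^2/2\ge K^4/8$, (2.9) gives (3.1). The costs follow from $K=O(\epsilon^{-1/3})$ and $S_K=O(K^2)$. ∎

## 4 Conclusion.

Theorems 8, 10 and 13 give the first row of Table 1 in setting (S) and the second row in setting (F). Each is a substitution into Lemma 6, which obtains the multiplier bound and the gap bound from the single inequality of Lemma 5. Setting (U) gives the second row without the RMS assumption, provided a run is repeated when its averaged multipliers leave a fixed ball. Without that assumption, we do not claim an unconditional expectation bound for a single run when $n>1$.
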